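# Weisfeiler and Leman Go to Extremes: Maximal Jumps and Long Chains of Pre-Colorings

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman et al. showed that pre-coloring the Weisfeiler-Leman (WL) test with the diagonal of $k$-WL gives a hierarchy that is strict at every level. Their proof uses a separate pair of graphs for each level and leaves open how much a level can gain. We strengthen the theorem in both respects. First, for every $k\ge2$ we construct exponentially large families of graphs on which the $k$-th pre-coloring is constant and the next one is injective. No larger gap is possible. Second, we construct one bounded-degree graph with $K\operatorname{polylog}K$ vertices whose coloring is strictly refined at every level up to $K$. This size is optimal up to the polylogarithmic factor, whereas combining the known witnesses takes order $K^2$ vertices. The second result comes from an exact translation of the weights of a locally testable code into WL levels.

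## 1 Introduction

Message passing graph neural networks (MPGNNs) are at most as expressive as the 1-WL test [14, 20]. This bound can be raised without changing the network, by computing equivariant node features in advance. Such features are called a pre-coloring.

Feldman et al. [6] proved that the bound can be raised infinitely often in this way. Let $\Delta_k$ be the vertex coloring read off the diagonal of $k$-WL. Their main theorem (Theorem 3 in [6]) states that, for each $k\ge2$, 1-WL is strictly more expressive when started from $\Delta_{k+1}$ than from $\Delta_k$. The witnesses come from Cai, Fürer and Immerman [4], and the best witnesses for level $k$ have $\Theta(k)$ vertices.

Strictness alone says little about the colorings themselves. A pre-coloring lies between the constant coloring, which carries no information, and the ideal coloring, which merges two vertices only when an isomorphism maps one to the other. How much of this range can one step cover? And how many steps can be strict on the same graph? An $n$-vertex graph admits at most $n-1$ strict refinements, while a disjoint union of separate witnesses achieves only order $\sqrt n$. We answer the first question exactly and the second up to a polylogarithmic factor.

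**Contributions.**

- We prove that every step of the hierarchy can go from the constant coloring to the ideal one, on exponentially many graphs at once (Theorem 1).
- We turn a locally testable code into a graph in which prescribed vertex pairs split exactly when $k$ exceeds the weight of a prescribed codeword (Theorem 2). We construct codes for which these weights fill a long interval (Theorem 3).
- We deduce that $n/\operatorname{polylog}n$ consecutive steps can be strict on a single connected $n$-vertex graph of bounded degree (Theorem 4).

Each of Theorems 1 and 4 implies the main theorem of [6].

## 2 Preliminaries

**Graphs and colorings.** Graphs are finite, simple, undirected and uncolored. Colors are compared across graphs. For a coloring $R$, we write 1-$R$WL for the 1-WL test started from $R$. Logarithms have base 2.

**The $k$-WL test.** We number the levels as in [6, 14], so 2-WL is as expressive as 1-WL. A $k$-tuple is first colored by its pattern of equalities and adjacencies. Each iteration appends $k$ multisets to this color, the $i$-th containing the colors of the tuples obtained by varying entry $i$. The final color of $(v,\dots,v)$ is $\Delta_k(v)$.

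**Logic and games.** Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ variables. The bijective $k$-pebble game is played on two graphs of equal order with $k$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbled pairs always form a partial isomorphism. For $k\ge 2$ the following are equivalent [4, 8, 10]:

1. $\Delta_k(v)=\Delta_k(v')$.
2. The vertices $v$ and $v'$ satisfy the same $\mathsf C^k$ formulas.
3. Duplicator wins the game that starts with one pair on $(v,v')$.

The tests 1-$\Delta_k$WL and $k$-WL distinguish the same graphs [6]. They fail exactly when Duplicator wins from the empty position.

**Codes and tests.** A *code* is a subspace $C\le\mathbb F_2^W$, and its length is $|W|$. A *test* for $C$ consists of a set of coordinates $\hat W\supseteq W$ and a list of *checks*, which are nonempty subsets of $\hat W$. A word $z\in\mathbb F_2^{\hat W}$ violates a check if it has odd weight on it. Every codeword must extend to a word that violates no check. We speak of an *$A$-test* if, in addition, $|\hat W|\le A|W|$, every coordinate lies in at most $A$ checks, and every $z$ satisfies

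$$\operatorname{dist}(z|_W,C)\le A\cdot\#\{\text{checks violated by }z\}.$$

Here dist is the unnormalized Hamming distance.

**Graded codes.** Let $A$ be a positive integer. Multiplicities $\mu:W\to\{1,\dots,A\}$ define the weight $\|z\|=\sum_{a:z(a)=1}\mu(a)$. An *$A$-graded code* is a code with such multiplicities, an $A$-test whose checks have size at most 3, and a basis with three properties:

- **(G1)** Each basis word $c$ has a coordinate $a_c$ at which it is the only nonzero basis word.
- **(G2)** Each basis word satisfies $\|c\|\ge\max(2,|\hat W|)$.
- **(G3)** Every other nonzero codeword is at least as heavy as all the basis words.

## 3 Expressive power of a single step

**Theorem 1.** *For every $k\ge2$ there is $m_0=2^{O(k^2)}$ with the following property. For every $m\ge m_0$ there is a family $\mathcal F$ of at least $2^{m-1}/m$ connected graphs, each with $2^{k^2}m$ vertices, such that:*

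*(a) $\Delta_k$ gives the same color to all vertices of all graphs in $\mathcal F$;*

*(b) $\Delta_{k+1}$ gives pairwise different colors to all vertices of all graphs in $\mathcal F$.*

Proof outline (see Appendix A.1):

1. We arrange $m$ groups of parity equations around a cycle. Each equation has at least $k$ variables, and two groups share at most one variable. The vertices are the solutions of the individual groups.
2. Any $k-1$ groups leave a free variable in each equation of any other group. Duplicator therefore wins with $k$ pebbles from every starting pair.
3. The value that a vertex gives to one of its variables is revealed by whether it lies in a certain $(k+1)$-clique. From these bits, $\mathsf C^{k+1}$ recovers the vertex and its graph.

Thus 1-$\Delta_k$WL distinguishes no two members of $\mathcal F$. In contrast, 1-$\Delta_{k+1}$WL distinguishes each member from every non-isomorphic graph, because one iteration on an injective coloring records all the edges.

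The theorem also limits spectral features. The heat kernel is determined by 3-WL [17]. For $k\ge3$, the spectral pre-coloring of [6] is therefore constant on $\mathcal F$, whatever times and quantiles are used.

## 4 Expressive power of many steps on one graph

Each witness for a level near $K$ needs $\Omega(K)$ vertices. To fit $K$ witnesses into a nearly linear graph, we must make them overlap heavily. Information obtained at a low level must still be useless for splitting the next witness early. The following theorem reduces this problem to one about codes.

**Theorem 2.** *Consider a finite list of $A$-graded codes of total length $N$, and a set $\mathcal B$ of their basis words. There is a connected graph $G$ with $O(A^5N)$ vertices, maximum degree at most 21, and vertices $y_c^0,y_c^1$ for each $c\in\mathcal B$, such that the following hold for all $k\ge2$.*

*(a) $\Delta_k(y_c^0)=\Delta_k(y_c^1)$ if and only if $k\le\|c\|$.*

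*(b) For $x\in\{0,1\}^{\mathcal B}$, form $G_x$ by attaching a new leaf to each $y_c^{x_c}$. Then 1-$\Delta_k$WL distinguishes $G_x$ from $G_{x'}$ if and only if $x_c\ne x'_c$ for some $c$ with $\|c\|<k$.*

Proof outline (see Appendix A.2):

1. Each coordinate $a$ is represented by $\mu(a)$ parallel wires, which pass through many copies of the test.
2. Spoiler wins with one pebble on each wire of $c$ and one spare pebble.
3. By testability, pebbles placed inside the tests save fewer pebbles on the wires than they cost. This makes the threshold exact.

**Theorem 3.** *There are constants $\gamma,w_0$ such that for every integer $w\ge w_0$ there is an $A$-graded code with $A\le(\log w)^\gamma$, length at most $w$, and dimension $m\ge w/(\log w)^\gamma$, whose basis words have weights $w,w+1,\dots,w+m-1$.*

Proof outline (see Appendix A.3):

1. We index the message bits by strings of $r$ digits. Repeated tensoring and compression give an encoder that remains testable on the messages supported where one digit has a fixed value.
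2. We split the message according to each digit and encode every piece. A unit vector has $r$ nonzero pieces, and every other nonzero message has more.
3. Parity bits first equalize the weights of the unit vectors and then add the index of each one to its weight.

Applying Theorem 2 to codes whose weight intervals cover $\{2,\dots,K\}$ gives our second main result (see Appendix A.4).

**Theorem 4.** *For every $K\ge2$ there is a connected graph $G$ with $O(K(\log K)^{O(1)})$ vertices, maximum degree at most 21, and vertices $y_j^0,y_j^1$ for $2\le j\le K$, such that the following hold for all $k\ge2$.*

*(a) $\Delta_k(y_j^0)=\Delta_k(y_j^1)$ if and only if $k\le j$. In particular, each of $\Delta_3,\dots,\Delta_{K+1}$ strictly refines its predecessor on $G$.*

*(b) For a bit string $x=(x_2,\dots,x_K)$, form $G_x$ by attaching a new leaf to each $y_j^{x_j}$. Then 1-$\Delta_k$WL distinguishes $G_x$ from $G_{x'}$ if and only if $x_j\ne x'_j$ for some $j<k$.*

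In part (b), each step of the hierarchy reveals exactly one more bit of $x$. It splits every remaining class of the $2^{K-1}$ graphs in half. Both parts require $\Omega(K)$ vertices, since $n$ pebbles identify an $n$-vertex graph.

## 5 Related works

**Witnesses for one level.** The largest WL dimension of an $n$-vertex graph is $\Theta(n)$ [4], with explicit constants in [12, 18]. Hordan, Dym and Seppelt [11] give hard pairs of multigraphs with simple spectrum. These results treat one level at a time. We know of no earlier construction that improves on the disjoint union in the setting of Theorem 4.

**Apparent symmetry.** The multipedes of Gurevich and Shelah [9], also used in [16], are rigid structures with vertices that $k$-WL cannot separate. Closest to Theorem 1 is the work of Fuhlbrück, Köbler, Ponomarenko and Verbitsky [7]. They construct graphs that are not vertex-transitive but are $k$-WL-equivalent to vertex-transitive graphs. A recent preprint [1] gives many rigid strongly regular graphs that WL of logarithmic dimension cannot distinguish. Theorem 1 adds that the entire change from one color to all-distinct colors can occur in a single, arbitrarily prescribed step. Its local gadget is the construction of [4] over a complete graph.

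**Parity systems and codes.** Encoding linear systems as graphs and playing on locally consistent assignments are standard techniques [2, 4]. Curticapean, Liu, Neuen and Seppelt [5] move pebbles along the support of a codeword while Duplicator's changes lie in the dual code. They use this for lower bounds on time and iteration number. Our wires use the same principle, and the repeated tests make it exact for all levels at once.

The recursion in Theorem 3 follows Meir [13]. Lemma 2 is Viderman's form [19] of a theorem of Ben-Sasson and Sudan [3]. Balancing a code by sparse parities goes back to Naor and Naor [15], and the weights are equalized by Plotkin's $(u\mid u+v)$ construction. The new part of Theorem 3 is the exact control of the lightest codewords.

## 6 Discussion

The hierarchy of diagonal pre-colorings can deliver all of its information in one step, at any level. It can also deliver one bit per step for almost linearly many steps.

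Two questions remain open. We have not removed the polylogarithmic factor from Theorem 4, although a version of Theorem 3 with constant $A$ and $m=\Omega(w)$ would do so. We also do not know whether Theorem 1 holds with graphs of size polynomial in $k$.

## A Proofs

### A.1 Theorem 1 proof

**Offsets.** Let $I=\{0,\dots,k\}$. Let $E$ consist of the edges of the complete graph on $I$ and one extra element $*$, incident only with $0$. Put $\nu=k(k+1)+1$, $L=3\nu^2$, $Q=|I|+|E|$ and $m_0=5^{Q+1}L$. Choose distinct numbers $c_i$ ($i\in I$) and $a_e$ ($e\in E$) from $\{5L,5^2L,\dots,5^QL\}$, and define

$$\Omega_i=\{c_i+a_e: e\text{ is incident with }i\},\qquad \Omega=\bigcup_i\Omega_i.$$

The sets $\Omega_i$ are disjoint, each has at least $k$ elements, and $|\Omega|=\nu$. All elements are below $m/4$.

A sum $(c_i+a_e)+(c_j+a_f)$ determines its two summands. Indeed, after division by $L$, its base-5 digits determine the multisets $\{i,j\}$ and $\{e,f\}$. Two different pairings would require distinct $e,f$ that are both incident with distinct $i,j$, which is impossible. Hence the differences $\omega-\omega'$ of distinct elements of $\Omega$ are pairwise distinct modulo $m$. Their absolute values lie between $5L$ and $m/4$.

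**The graphs.** Take variables $y_x$ over $\mathbb F_2$, for $x\in\mathbb Z_m$. Given $\beta:\mathbb Z_m\to\mathbb F_2$, set $b_0=b_1=\beta$ and $b_i=0$ for $i\ge2$. For $g\in\mathbb Z_m$, the *fiber* $F_g$ consists of the pairs $(g,\alpha)$ in which $\alpha$ assigns values to $y_{g+\omega}$ ($\omega\in\Omega$) and satisfies

$$\sum_{\omega\in\Omega_i}y_{g+\omega}=b_i(g+c_i)\qquad(i\in I).\tag{1}$$

Each fiber has $s=2^{k^2}$ elements. Two distinct fibers share at most one variable, and if they share one, their cyclic distance is at least $5L$.

The vertex set of $G_\beta$ is the union of the fibers. A *short* edge joins any two distinct vertices whose fibers have cyclic distance at most $L$. A *long* edge joins two vertices of distinct fibers that share a variable and give it the same value. The short edges make $G_\beta$ connected. Translating $\beta$ gives an isomorphic graph with translated fibers.

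**Part (a).** Consider $(g,\alpha)$ in $G_\beta$ and $(g',\alpha')$ in $G_{\beta'}$, for arbitrary $\beta,\beta'$. By translating $\beta'$, we may assume $g=g'$.

Duplicator maintains an assignment $\theta$ to the variables of the pebbled fibers. It satisfies their equations (1) with $b_i+b_i'$ in place of $b_i$, and every pebbled pair has the form $((f,\xi),(f,\xi+\theta))$. Such pairs form a partial isomorphism. Initially $\theta=\alpha+\alpha'$.

After Spoiler picks up a pair, she restricts $\theta$ to the at most $k-1$ fibers that are still pebbled. In any other fiber, at most $k-1$ variables are assigned. Its equations have disjoint sets of at least $k$ variables, so $\theta$ extends to satisfy them. She chooses an extension separately for each fiber and maps that fiber by adding it. This is a bijection, and it preserves the invariant whichever vertex Spoiler selects.

**Part (b).** Call a relation *definable* if one $\mathsf C^{k+1}$ formula defines it in every $G_\beta$. The formula may depend on $m$. Steps 1 and 2 use only three variables.

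*Step 1: distances.* The ends of a short edge have at least $(L+1)s-2$ common neighbors. A common neighbor of the ends of a long edge is joined to one of them by a long edge, so there are at most $2\nu^2s$ such neighbors. Thus short edges are definable. If the ends of a short edge lie at cyclic distance $d$, they have exactly $(2L+1-d)s-2$ common neighbors along short edges. So distances 0 and 1 are definable, and composing relations defines every cyclic distance.

*Step 2: orientation.* Choose $\omega_i\in\Omega_i$ for $i=0,1,2$, and put $d=\omega_1-\omega_2$ and $d'=\omega_1-\omega_0$. The fibers $F_g,F_{g+d},F_{g+d'}$ all contain the variable $y_{g+\omega_1}$. Three vertices taken one from each therefore have an even number of non-adjacent pairs.

In contrast, $F_{g-d'}$ shares its variable at offset $\omega_1$ with $F_g$, and its variable at offset $\omega_2$ with $F_{g-d}$. These variables lie in different equations, so they take all four pairs of values on $F_{g-d'}$. Hence any $u\in F_g$ and $v\in F_{g-d}$ can be completed by a vertex of $F_{g-d'}$ to a triple with an odd number of non-adjacent pairs.

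A point of a cycle is determined by its distances to two distinct, non-antipodal points. The third fiber is therefore specified by the same distances in both cases, and the parity condition defines the relation "$v$ lies $d$ fibers after $u$". Using distances again, the same relation is definable for every element of $\mathbb Z_m$ in place of $d$.

*Step 3: one value.* Let $\omega_*=c_0+a_*$, let $u=(g,\alpha)$, and put $h=g+c_0$. We claim that $\alpha(y_{g+\omega_*})=0$ if and only if $u$ forms a clique with some vertices $u_i\in F_{h-c_i}$, $1\le i\le k$.

The fibers $F_{h-c_i}$ and $F_{h-c_j}$ share $y_{h+a_{ij}}$. The $i$-th equation of $F_{h-c_i}$ is

$$\sum_{e\text{ incident with }i}y_{h+a_e}=b_i(h).$$

If the clique exists, summing over $i\in I$ gives $\alpha(y_{h+a_*})=0$.

Conversely, suppose this value is 0, and substitute the values of $\alpha$ into the equations for $i=1,\dots,k$. They then prescribe the degree parities of a subgraph of the complete graph on $\{1,\dots,k\}$. The parities sum to $\beta(h)+\beta(h)=0$, so such a subgraph exists. The other equations of each fiber use disjoint variables, so the solution extends to vertices $u_i$. This proves the claim. By Step 2, the clique condition is expressible with $k+1$ variables.

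*Step 4: all values.* For $\omega\ne\omega_*$, the variable $y_{g+\omega}$ has offset $\omega_*$ in $F_{g+\omega-\omega_*}$. Thus $\alpha(y_{g+\omega})=0$ exactly when $u$ has a neighbor in that fiber that satisfies the condition of Step 3. So all values of $\alpha$ are definable, and by (1) so is $\beta(g+c_0)$. By Step 2, the color $\Delta_{k+1}(u)$ determines both $(\alpha(y_{g+\omega}))_{\omega\in\Omega}$ and $(\beta(g+x))_{x\in\mathbb Z_m}$.

At most $2^{m/2+1}\le2^{m-1}$ functions $\beta$ are fixed by a nonzero translation. From the others, choose one in each translation class, and let $\mathcal F$ consist of the resulting graphs. There are at least $2^{m-1}/m$ of them. Within $\mathcal F$, the color determines $\beta$, $g$ and $\alpha$. ∎

### A.2 Theorem 2 proof

**The equations.** We build a separate system for each code $C$ in the list. Delete any coordinates of $\hat W\setminus W$ that lie in no check, order the checks, and put $T=6A^3$.

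A *chain* with terms $z_1,\dots,z_d$ consists of the equations

$$p_{i-1}+z_i+p_i=0\qquad(1\le i\le d),$$

called *links*. Here $p_0=p_d=0$, and the *running sums* $p_1,\dots,p_{d-1}$ are new variables.

Create $\mu(a)$ *wires* over each $a\in W$. For each $t\in[T]$, introduce a variable $s_{\omega,t}$ for every wire $\omega$ and a variable $r_{h,t}$ for every check $h$. The system consists of two kinds of chains.

- Each wire $\omega$ has a chain with terms $s_{\omega,1},\dots,s_{\omega,T}$. For each basis word $c\in\mathcal B$ of this code, choose one wire over $a_c$ and replace its $p_0$ by a new variable $y_c$, called a *probe*.
- Each $(a,t)\in\hat W\times[T]$ has a chain. Its terms are the $s_{\omega,t}$ for the wires over $a$, if any, followed by the $r_{h,t}$ for the checks $h\ni a$, in order.

Every link has at most three variables, and every variable occurs in at most three links. Over all codes there are $O(A^5N)$ links.

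**The graph.** Each variable $z$ has a *fiber* $\{z^0,z^1\}$. Each link has a fiber consisting of its satisfying assignments. An assignment $\alpha$ is adjacent to $z^{\alpha(z)}$ for each variable $z$ of its link.

Number all the fibers $1,\dots,f$ and add a path $v_0,\dots,v_{2f}$. Join $v_{2i-1}$ to all of fiber $i$. Attach 20 leaves to $v_0$ and 10 leaves to every other even-indexed path vertex. This is $G$.

In $G$ and in every $G_x$, the even-indexed path vertices are those of degree above 10, and only $v_0$ has degree 21. The odd-indexed ones are those with two such neighbors. Hence each path vertex and each fiber is $\mathsf C^2$-definable, by the same formula in all these graphs.

**Spoiler's strategy.** Let $k\ge\|c\|+1\ge3$, and start with a pair on $(y_c^0,y_c^1)$ or $(y_c^1,y_c^0)$. In (b), if $x_c\ne x'_c$, Spoiler forces this position by pebbling the vertex that carries the new leaf.

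Duplicator must respect the fibers. Each pebbled pair then defines a *shift* $\theta$, the sum of its two assignments, and the shift on a link satisfies that link. The shifts of simultaneously pebbled fibers must agree on any shared variable. Otherwise Spoiler wins by placing a third pebble in the fiber of that variable.

The *value* of a pebble on the $i$-th link of a chain is $\theta(p_i)$, which is 0 on the last link. To *advance* it, Spoiler places a spare pebble on the next link and frees the old one. This adds the shift of the next term to the value.

1. Spoiler pebbles the first link of the wire carrying $y_c$, frees the pebble on $y_c$, and pebbles the first links of the other wires over $\operatorname{supp}c$. By (G1), these $\|c\|$ wires contain no other probe. He advances all the pebbles to link 2, then to link 3, and so on. The probe contributes 1 to the total value, and the total on the last links is 0. Hence at some index $t$ he finds $\sum_\omega\theta(s_{\omega,t})=1$, summed over these wires. He stops there.

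2. For each $a\in\operatorname{supp}c$, he runs a pebble through the first $\mu(a)$ links of chain $(a,t)$. He frees each wire pebble as soon as its term has been added. This uses at most $\|c\|+1$ pebbles. It leaves one pebble for each $a\in\operatorname{supp}c$, and their values sum to 1.

3. Let $\hat c$ extend $c$ and violate no check. Spoiler processes the checks $h$ in order. For every $a\in h\cap\operatorname{supp}\hat c$, he advances the pebble of chain $(a,t)$ to the link containing $r_{h,t}$, using a new pebble if this is the first link. These links are even in number and give $r_{h,t}$ the same shift, so the total value stays 1. By (G2), he needs at most $|\hat W|+1\le k$ pebbles.

At the end all pebbles are on last links, so the total value is 0. This is a contradiction, and Duplicator must have lost along the way.

**Duplicator's strategy.** Let $b=x+x'$, and suppose $b_c=0$ whenever $\|c\|<k$. Duplicator always maps $y_c^i$ to $y_c^{i+b_c}$. She maps the path and all leaves, including the new ones, to their counterparts. She handles the codes independently, so we fix one code $C$.

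Let $C_{<k}$ be the span of the codewords of weight less than $k$. By (G3), it is spanned by the basis words of weight less than $k$.

For a formal $\mathbb F_2$-sum $u$ of links, let $\partial u$ be the sum of their left-hand sides with the probes deleted. Let $b(u)$ be the sum of $b_c$ over the probes occurring in these links.

Let $P$ be a set of at most $k$ fibers, none of them the fiber of a probe. Write $\operatorname{var}(P)$ for the non-probe variables occurring in these fibers, and define

$$Z(P)=\{u:\partial u\text{ involves only }\operatorname{var}(P)\}.$$

We assign each fiber to a wire or to an index $t$. Wire $\omega$ receives the links, running sums and terms of its own chain. Index $t$ receives the links and running sums of the chains $(a,t)$, together with the variables $r_{h,t}$. Let $\sigma_t(P)$ count the fibers of $P$ assigned to $t$, and put $\sigma(P)=\sum_t\sigma_t(P)$. Finally, define $z_t(u)\in\mathbb F_2^W$ by reading off, for each $a\in W$, the coefficient in $u$ of the first link of chain $(a,t)$.

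**Claim 1.** *For $u\in Z(P)$ there are codewords $e_1,\dots,e_T\in C$ such that, for all $t,t'$,*

$$\|z_t(u)+e_t\|\le A^3\sigma_t(P),\tag{2}$$

$$\|e_t+e_{t'}\|\le|P|-\sigma(P)+2A^3\big(\sigma_t(P)+\sigma_{t'}(P)\big).\tag{3}$$

*Proof.* Extend $z_t=z_t(u)$ to $\hat W$ by the same rule. Call a chain *touched* if $P$ contains one of its links or running sums. In an untouched chain the running sums must cancel in $\partial u$, so all its links have the same coefficient.

Suppose that the fiber of $r_{h,t}$ is not in $P$ and that no chain $(a,t)$ with $a\in h$ is touched. Then $r_{h,t}$ cancels, so $z_t$ satisfies $h$. Thus $z_t$ violates at most $A\sigma_t(P)$ checks. The definition of an $A$-test and the bound $\mu\le A$ give (2).

Now let $a\in W$, and suppose that the chains $(a,t)$ and $(a,t')$ are untouched. If some wire $\omega$ over $a$ has no fiber in $P$, then its links have a common coefficient, and both $s_{\omega,t}$ and $s_{\omega,t'}$ cancel. This forces $z_t(a)=z_{t'}(a)$. So a difference at such an $a$ requires a fiber of $P$ on each of its $\mu(a)$ wires. Consequently

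$$\|z_t(u)+z_{t'}(u)\|\le|P|-\sigma(P)+A\big(\sigma_t(P)+\sigma_{t'}(P)\big),$$

and (3) follows from (2). ∎

Let $t(P)$ be the first index that minimizes $\sigma_t(P)$. The minimum is at most $k/T$. By (2), for $u\in Z(P)$ the word $z_{t(P)}(u)$ is within weight $k/6$ of a codeword. Define

$$U(P)=\{u\in Z(P): z_{t(P)}(u)\text{ is within weight }k/6\text{ of }C_{<k}\}.$$

Two codewords within $k/6$ of the same word differ by an element of $C_{<k}$. So membership in $U(P)$ can be decided using any such codeword.

**Claim 2.** *The set $U(P)$ is a subspace and contains every link in $P$. If $P'$ is $P$ with one fiber removed, then $U(P')=U(P)\cap Z(P')$.*

*Proof.* The codewords associated with $u$, $u'$ and $u+u'$ have a sum of weight at most $k/2$. This sum lies in $C_{<k}$, so $U(P)$ is a subspace. If $u$ is a single link in $P$, then $\|z_{t(P)}(u)\|\le A\sigma_{t(P)}(P)\le k/6$, so $u\in U(P)$.

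For the last statement, let $u\in Z(P')$, and put $t=t(P)$, $t'=t(P')$ and $\sigma=\sigma(P')$. Then

$$\sigma_{t'}(P')\le\frac\sigma T,\qquad \sigma_t(P')\le\sigma_t(P)\le\Big\lfloor\frac{\sigma+1}T\Big\rfloor\le\frac{2\sigma}T.$$

The last inequality also holds for $\sigma=0$, since $T\ge2$. Apply Claim 1 to $P'$. The codewords $e_t$ and $e_{t'}$ are within $k/6$ of $z_t(u)$ and $z_{t'}(u)$, respectively, and

$$\|e_t+e_{t'}\|\le|P'|-\sigma+6A^3\sigma/T=|P'|<k.$$

Hence $e_t\in C_{<k}$ if and only if $e_{t'}\in C_{<k}$. ∎

Call $\theta:\operatorname{var}(P)\to\mathbb F_2$ *good* if $\theta(\partial u)=b(u)$ for all $u\in U(P)$.

The empty assignment is good. Indeed, let $u\in U(\emptyset)$. By Claim 1, all the words $z_t(u)$ equal one codeword $e\in C_{<k}$, and the links of each wire over $a$ have coefficient $e(a)$. Thus $b(u)=\sum_c b_c\,e(a_c)$. By (G1), $e(a_c)$ is the coefficient of $c$ in $e$, which vanishes unless $\|c\|<k$. Hence $b(u)=0$.

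By Claim 2, a good assignment for $P$ restricts to a good assignment for $P'$. Conversely, let $\theta$ be good for $P'$. For linear forms $\varphi$ in $\operatorname{var}(P')$ and $u\in U(P)$, consider the rule

$$\varphi+\partial u\longmapsto\theta(\varphi)+b(u).$$

If $\varphi+\partial u=0$, then $u\in U(P)\cap Z(P')=U(P')$, and the right side vanishes. So the rule is a well-defined linear functional. Extending it to all forms in $\operatorname{var}(P)$ gives a good extension of $\theta$.

Duplicator maintains a good assignment on the pebbled fibers. When a pair is picked up, she restricts the assignment. For each fiber she then chooses a good extension that includes it, and maps the fiber by adding this extension, with $\theta(y_c)=b_c$ on probes. By Claim 2, the extension satisfies the link in question, so the map permutes the fiber. All pebbled pairs have compatible shifts, so they form a partial isomorphism.

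Thus she wins on $G_x,G_{x'}$, which completes (b). For (a), let $k\le\|c\|$ and let $b$ be the unit vector at $c$. The same strategy works on two copies of $G$ and always maps $y_c^0$ to $y_c^1$. ∎

### A.3 Theorem 3 proof

We use two elementary operations on tests.

- **Images.** Suppose $C\le\mathbb F_2^N$ has an $A$-test. Let $M$ be an $N'\times N$ matrix with at most $\kappa$ ones per column, where $\kappa\ge\max(1,N/N')$. Add coordinates $z'$ and the checks $z'_i=(Mz)_i$. This gives a $2\kappa A$-test for $MC$, since changing one bit of $z$ changes at most $\kappa$ bits of $Mz$.
- **Splitting.** Replace each long check by checks of size at most 3, using new coordinates for its partial sums. If the old check is violated, so is one of its pieces. An $A$-test becomes a $2A^2$-test.

The next two lemmas are known in substance (Section 5). We prove the versions that we need.

**Lemma 1.** *Let $C\le\mathbb F_2^N$ have dimension $m\ge1$ and relative distance at least $1/25$. Let $1/\eta\ge4$ be an integer. There is a matrix with $16m/\eta^2$ rows and at most $\operatorname{poly}(1/\eta)$ ones per column that maps every nonzero codeword to a word of relative weight at least $1/2-\eta$.*

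*Proof.* Put $d=\lceil25\ln(2/\eta)\rceil$. Independently for each row, sample $d$ uniform positions and sum them with uniform coefficients in $\mathbb F_2$. On a fixed nonzero codeword, a row gives 1 with probability at least $1/2-\eta/4$. By Hoeffding's inequality and a union bound, all nonzero codewords have images of relative weight at least $1/2-\eta/2$, except with probability at most $2^me^{-2m}<1/2$.

Since $N\ge m$, a row shares a sampled position with at most $16d^2/\eta^2$ other rows in expectation. Call it *crowded* if this number exceeds $64d^2/\eta^3$, which has probability at most $\eta/4$. With probability at least $1/2$, at most an $\eta/2$ fraction of the rows are crowded. Choose an outcome with both properties and replace the crowded rows by zero. ∎

**Lemma 2.** *Let $d\in\{3,4\}$, and let $C_1,\dots,C_d\le\mathbb F_2^n$ have relative distance at least $1/5$. For $z:[n]^d\to\mathbb F_2$, let $S$ be the sum, over all axis-parallel hyperplanes $H$, of the distance from $z|_H$ to the corresponding product of $d-1$ codes. Then $\operatorname{dist}(z,\bigotimes_iC_i)=O(S)$.*

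*Proof.* Let $z_H$ be a nearest codeword on $H$. Two non-parallel hyperplanes $H,H'$ *conflict* if $z_H$ and $z_{H'}$ differ on $H\cap H'$. The difference is then a nonzero word of a product code, so it has weight at least $(n/5)^{d-2}$. At each of these points, $z$ differs from $z_H$ or from $z_{H'}$. Hence there are $O(S/n^{d-2})$ conflicts.

Given a conflict, choose a third direction. At least $n/5$ hyperplanes of that direction meet the support of the difference, and each of them conflicts with $H$ or $H'$. So one of $H,H'$ has at least $n/10$ conflicts.

Delete all hyperplanes with that many conflicts. There are $O(S/n^{d-1})$ of them, and they cover $O(S)$ points. The remaining points form a product set, on which the remaining $z_H$ agree. They define a word within distance $S$ of $z$ on this set. All its axis-parallel lines belong to the punctured codes, so it lies in their tensor product. It therefore extends to a word of $\bigotimes_iC_i$. ∎

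**Step 1: an encoder with testable subcodes.** Fix $q\ge2$. Put $J_t=\{0,\dots,q-1\}^{2^t}$ and $m_t=|J_t|$, so that $J_{t+1}=J_t\times J_t$. Write $p(x)$ for the parity of a word $x$.

We construct linear encoders $E_t:\mathbb F_2^{J_t}\to\mathbb F_2^{258m_t}$. The word $E_t(x)$ consists of $x$, then $m_t$ copies of $p(x)$, and then $256m_t$ bits of relative weight at least $1/4$ whenever $x\ne0$. In particular, $E_t$ has relative distance at least $1/5$.

For $E_0$, a random linear map supplies the last part, by Hoeffding's inequality. Given $E_t$, put $D_t=E_t\otimes E_t$. This encoder has relative distance at least $1/25$, and its output contains $x$ and $m_{t+1}$ copies of $p(x)$. Keep these bits and append the image given by Lemma 1 with $\eta=1/4$. This defines $E_{t+1}=M_tD_t$, where $M_t$ has $O(1)$ ones per column.

A *box* is a product of nonempty sets of digits. We claim that for every box $S\subseteq J_{t+1}$, the code $D_t(\mathbb F_2^S)$ has an $A_t$-test, where

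$$A_t\le 2^{O(t)}(258q)^2.\tag{4}$$

For $t=0$, use a basis of the dual code as the checks. For the induction step, write a box in $J_{t+2}$ as $S=S_1\times S_2\times S_3\times S_4$, with boxes $S_i\subseteq J_t$. Then

$$E_t^{\otimes4}(\mathbb F_2^S)=\bigotimes_{i=1}^4E_t(\mathbb F_2^{S_i}).$$

The code on each two-dimensional axis-parallel plane is some $D_t(\mathbb F_2^{S_i\times S_j})$. Test every plane, with separate auxiliary coordinates. Each point lies in six planes. By Lemma 2, applied with $d=4$ and then with $d=3$, the result is an $O(A_t)$-test. Since $D_{t+1}=(M_t\otimes M_t)E_t^{\otimes4}$, and the two lengths differ by a constant factor, taking the image proves (4).

**Step 2: splitting the message.** Let $w$ be large and put $\ell=\log w$. Let $r=2^{t+1}$ be the power of two with

$$\frac{\ell}{2\log\ell}<r\le\frac{\ell}{\log\ell}.$$

For now, let $q$ be any integer in $[2,\ell^2]$. All exponents in bounds $\ell^{O(1)}$ below are absolute. Write $D=D_t$, $J=J_{t+1}$ and $m=q^r$. The length of $D$ is $N_D=258^2m$, and $A_t\le\ell^{O(1)}$.

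For $x\in\mathbb F_2^J$, a position $i\in[r]$ and a digit $a$, let $x^{i,a}$ agree with $x$ on the box $\{j:j_i=a\}$ and vanish elsewhere. Define

$$C_0=\{(Dx^{i,a})_{i,a}:x\in\mathbb F_2^J\}.$$

To test a tuple $(z^{i,a})$, test each block using (4). Also check, coordinate by coordinate, that $\sum_az^{i,a}=\sum_az^{1,a}$ for every $i\ge2$.

Suppose that $v$ checks are violated. The blocks are then within total distance $A_tv$ of words $D\xi^{i,a}$, with each $\xi^{i,a}$ supported on its box. If $\sum_a\xi^{i,a}$ does not depend on $i$, these words form an element of $C_0$. Otherwise the distance of $D$ gives $(A_t+1)v\ge N_D/25$, so the entire length $rqN_D$ is at most $\ell^{O(1)}v$. Thus $C_0$ has an $\ell^{O(1)}$-test.

**Step 3: the code.** Apply Lemma 1 to $D$ with $\eta=1/(4(r+1))$. This gives an encoder $B=MD$ of length $n=16m/\eta^2$. Write

$$w-1=\lambda rn+\rho,\qquad 0\le\rho<rn.$$

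The code $C$ encodes $x\in\mathbb F_2^J$ by four groups of coordinates:

1. for each $(i,a)$, the block $\big(Bx^{i,a},\ Bx^{i,a}+p(x^{i,a})\mathbf 1\big)$;
2. for each $(i,a)$, exactly $aq^{i-1}$ copies of $p(x^{i,a})$;
3. the word $x$;
4. $\rho$ copies of $p(x)$.

Coordinates in the first group have multiplicity $\lambda$. All others have multiplicity 1.

The code $C$ is the image of $C_0$ under a matrix with $\ell^{O(1)}$ ones per column. To see this, use $x=\sum_ax^{1,a}$, and spread the uses of each $p(x^{i,a})$ evenly over its $m$ copies in $Dx^{i,a}$. Now take the image of the test and split its checks. For an absolute constant $\gamma_0$, independent of $q$ and $\rho$, we obtain an $\ell^{\gamma_0}$-test with checks of size at most 3, and

$$|\hat W|\le\ell^{\gamma_0}m,\qquad 2(r+1)rn+1\le\ell^{\gamma_0}m.$$

Choose $q=\lfloor(w/\ell^{\gamma_0})^{1/r}\rfloor$. We have $\ell\le w^{1/r}<\ell^2$ and $\ell^{\gamma_0/r}\to1$, so $2r\le q\le\ell^2$ for large $w$. Rounding down multiplies $m$ by a factor of at least $(1-1/(2r))^r\ge1/2$. Therefore

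$$\frac{w}{2\ell^{\gamma_0}}\le m\le\frac w{\ell^{\gamma_0}},\qquad|\hat W|\le w,\qquad2(r+1)\le\lambda\le2\ell^{\gamma_0}.$$

**Step 4: the weights.** Take the encodings of the unit vectors as the basis. The third group of coordinates gives (G1).

A block in the first group has Hamming weight exactly $n$ if $p(x^{i,a})=1$. It has Hamming weight at least $(1-2\eta)n$ whenever $x^{i,a}\ne0$. The unit vector at $j\in J$ has exactly $r$ nonzero pieces, each of odd parity. Its encoding therefore has weight

$$\lambda rn+\sum_ij_iq^{i-1}+1+\rho=w+\sum_ij_iq^{i-1}.$$

These weights are exactly $w,\dots,w+m-1$, and (G2) follows.

Any other nonzero $x$ has two indices in its support that differ in some digit. It has at least two nonzero pieces for that position and at least one for every other position. Its encoding has weight at least

$$\lambda(r+1)(1-2\eta)n=\lambda rn+\frac{\lambda n}2\ge\lambda rn+(r+1)n\ge w+m.$$

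This proves (G3). The theorem follows with $\gamma=\gamma_0+1$. ∎

### A.4 Theorem 4 proof

For each $w$ with $2\le w<w_0$, take the code $\mathbb F_2$, with one coordinate of multiplicity $w$ and no checks. It is $w_0$-graded, and its basis word has weight $w$.

Next set $w=w_0$. As long as $w\le K$, add the code of Theorem 3 to the list and increase $w$ by its dimension $m$. Every integer from 2 to $K$ is then the weight of exactly one basis word in the list.

Each of the added codes has $m\le w\le K$, so their dimensions sum to at most $2K$. Each has length at most $w\le m(\log K)^\gamma$. The whole list therefore has length $O(K(\log K)^\gamma)$, and all its codes are $A$-graded for some $A=O((\log K)^\gamma)$. Apply Theorem 2, with $\mathcal B$ the set of basis words of weight at most $K$. ∎
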